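# Rank Repulsion and Symmetry Breaking in Annealed K-Means for Mixture Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Guarantees for annealed K-means in mixtures of multivariate linear regressions assume that the population within-cluster sum of squares (WCSS) has a unique minimizer up to relabeling. We ask whether this holds when the model is correct and the separation $D$ is large. The answer depends on rank. No local minimizer has two coefficient matrices that differ by rank one. As a result, uniqueness fails at every separation if the groups differ through a single predictor or a single response. If all true differences have rank at least two, uniqueness holds for large $D$. In both cases the bias is $O(D^{-r-1})$ and the misclassification rate has order $D^{-r}$, where $r$ is the smallest rank. For two balanced, well-separated groups with a rank-one difference, we find all minimizers along the cooling path. Below a critical temperature $T_c\sim(16/\pi)e^{-\pi D/4}$ they form a Stiefel manifold. With $n$ observations, the spurious singular values of the fit have a sharp transition at $D=(2/\pi)\log n$.

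## 1 Introduction

A mixture of multivariate linear regressions describes a population whose hidden subgroups respond differently to the same predictors. Often the subgroups differ in only one respect, such as the effect of one treatment on several outcomes. Their coefficient matrices then differ by rank one. A standard way to fit the model is to minimize the WCSS (Späth, 1979).

Anonymous (2026) minimizes the WCSS with an annealed Gibbs sampler and studies the population minimizer. That paper bounds its bias by $O(D^{-1/2}(\log D)^{1/4})$ and its misclassification rate by $O(D^{-1}(\log D)^{1/2})$. Its Assumption 1 requires this minimizer to be unique up to permutation, as in Pollard (1981). We ask whether enough separation makes that assumption true.

Earlier work suggests that it should. Hard assignment is biased (Bryant & Williamson, 1978), but in Gaussian location mixtures the bias is exponentially small in $D^2$. Serov et al. (2026) prove this and study the dependence on temperature, also assuming uniqueness. For two-component spherical location mixtures, under suitable conditions, the optimal pair of centers lies in the span of the true means (Yamamoto & Shinozaki, 2000; see Tarpey et al., 1995, for elliptical laws). For two symmetric regressions with a scalar response, Chandrasekher et al. (2021) analyze the hard-assignment update sharply and show that it is inconsistent. We know of no uniqueness result or sharp bias formula for vector responses.

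Vector responses introduce a new mechanism. When two fitted predictions nearly coincide, a small change of the coefficients turns the hyperplane between them through a large angle. This gives the WCSS negative curvature proportional to the inverse distance between the predictions. That inverse distance is integrable exactly when the fitted matrices differ by rank at least two. Rank-one differences are therefore unstable, however small the noise.

We use this mechanism to decide uniqueness, completely for two well-separated components. We also replace the two bounds above by sharp rates, solve the balanced rank-one model along the cooling path, and determine the effect on the sample estimator.

Phase transitions in annealed clustering go back to Rose et al. (1990), where clusters split as the temperature falls. The transition found here occurs after the correct clusters have separated. Its form, with a logarithmic instability, a gap equation and an exponentially small critical temperature, parallels the theory of superconductivity of Bardeen et al. (1957). We borrow that viewpoint but use no result from it.

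## 2 Model and Algorithm

Let $X\in\mathbb R^p$ and $Y\in\mathbb R^q$ be row vectors with
$$Y=XB_U+\epsilon,\qquad X\sim N(0,\Sigma),\quad \epsilon\sim N(0,\sigma^2I_q),\quad \mathbb P(U=k)=p_k>0\quad(1\le k\le K).\tag{1}$$
Here $X,\epsilon,U$ are independent, $\Sigma\succ0$, $\sigma>0$ and $p,q,K\ge2$. Replacing $B_k$ by $\Sigma^{1/2}B_k/\sigma$, and measuring temperature in units of $\sigma^2$, we take $\Sigma=I$ and $\sigma=1$.

The true parameter is $\theta_0=(B_1,\dots,B_K)$. For a candidate $\theta=(A_1,\dots,A_K)$, put $\ell_k=\|Y-XA_k\|^2$, and let $U_\theta$ be the smallest index minimizing $\ell_k$. The population WCSS is
$$R(\theta)=\mathbb E\min_k\ell_k ,$$
and $R_n$ is the corresponding average over $n$ independent observations.

At temperature $T$, the sampler of Anonymous (2026) alternately draws labels and coefficients from a law proportional to a ridge prior times $\exp(-\mathrm{WCSS}/T)$. Summing out the labels leaves the prior times $\exp(-nF_{T,n}/T)$, where $F_{T,n}$ is the sample version of
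$$F_T(\theta)=-T\,\mathbb E\log\Big(\frac1K\sum_ke^{-\ell_k/T}\Big),\qquad F_0=R .$$
Thus $F_T$ is the population objective along the cooling path. It satisfies $R\le F_T\le R+T\log K$. With equal weights, $T=2$ corresponds to the true likelihood.

## 3 Main Results

### 3.1 Notations and assumptions

Norms are Euclidean or Frobenius unless marked. We write $H^+$ for the pseudoinverse and $\operatorname{pdet}H$ for the product of the nonzero singular values. The standard normal density and distribution function are $\phi$ and $\Phi$, and $\psi$ is the digamma function.

**Assumption 1** (Growing separation). $B_k=D\beta_k$, where the differences $\beta_{kj}=\beta_k-\beta_j$ satisfy $\min_{j\ne k}\|\beta_{kj}\|=1$. The $\beta_k$, the weights and the dimensions are fixed as $D\to\infty$. We put $r=\min_{j\ne k}\operatorname{rank}\beta_{kj}$.

**Assumption 2** (Balanced rank-one model). Assumption 1 holds with $K=2$, $p_1=p_2=1/2$ and $r=1$.

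Under Assumption 2, we subtract the average regression and rotate coordinates so that $B_1=-B_2=B=b\,e_1^\top e_1$, where $b=D/2$. We put $m=\min(p,q)-1$ and $\eta=e^{-\pi D/4}$.

### 3.2 Theorems about uniqueness, estimation error and classification accuracy

The first result does not need model (1).

**Theorem 3.1** (Rank repulsion). *Let $(X,Y)$ have finite second moments and a density bounded away from zero on compact sets. Then every local minimizer of $R$ satisfies $\operatorname{rank}(A_j-A_k)\ge2$ for all $j\ne k$.*

**Corollary 3.2.** *In model (1), suppose that the columns of all the differences $B_j-B_k$ lie in one common one-dimensional subspace, or that their rows do. Then the global minimizer of $R$ is not unique up to permutation, whatever the weights and the separation.*

Rank two restores uniqueness, and the rank also determines the error rates.

**Theorem 3.3.** *Under Assumption 1, the following hold as $D\to\infty$.*

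*(a) If $r\ge2$, the global minimizer of $R$ is eventually unique up to permutation.*

*(b) For any $r\ge1$, every global minimizer $\theta^*$, suitably labeled, satisfies*
$$\|\theta^*-\theta_0\|=O(D^{-r-1}),\qquad \mathbb P(U_{\theta^*}\ne U)\asymp D^{-r}.$$

*(c) Suppose that for every three distinct indices, the columns of their differences together span more than $r$ dimensions. Write $j\sim k$ if $\operatorname{rank}\beta_{kj}=r$, and let $c_r=\Gamma(r+1)/\Gamma(r/2+1)^2$. Then*
$$D^{r+1}(A_k^*-B_k)\to c_r\sum_{j\sim k}\Big(1-\frac{r\,p_j}{(r+2)p_k}\Big)\frac{(\beta_{kj}^+)^\top}{\operatorname{pdet}\beta_{kj}},$$
$$D^r\,\mathbb P(U_{\theta^*}\ne U)\to\frac{c_r}2\sum_k\sum_{j\sim k}\frac{p_k}{\operatorname{pdet}\beta_{kj}}.$$

For $K=2$ the condition in (c) is vacuous, and the limiting bias of the heavier component is nonzero. Hence the exponent $r+1$ cannot be improved. Together with Corollary 3.2, part (a) shows that **two well-separated regressions have a unique K-means target if and only if their difference has rank at least two.**

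### 3.3 Theorem about the cooling path

Let $w(t)=(\pi t/4)/\sinh(\pi t/4)$, with $w(0)=1$. For $x,y\ge0$, not both zero, define
$$\mathcal L(x,y)=\int_0^\infty\Big[\frac{w(y\lambda)}{(1+x^2\lambda^2)^{1+m/2}}-\mathbf 1\{\lambda\le1\}\Big]\frac{d\lambda}\lambda .$$

**Theorem 3.4.** *Under Assumption 2, the following hold for all sufficiently large $D$.*

*(a) For each $T\in[0,2]$ there are numbers $a(T)=b+O(1/D)$ and $s(T)\ge0$ such that the global minimizers of $F_T$ are, up to relabeling, exactly*
$$A_1=-A_2=\begin{pmatrix}a(T)&0\\0&s(T)\,Q\end{pmatrix}.$$
*Here $Q$ ranges over the Stiefel manifold of $(p-1)\times(q-1)$ matrices whose $m$ singular values all equal one.*

*(b) There is $T_c\in(0,2)$ such that $s(T)>0$ if and only if $T<T_c$.*

*(c) Uniformly for $0\le T\le T_c$, we have $\mathcal L(s(T)/\eta,\,T/\eta)=-\log2+O(1/D)$. In particular, up to factors $1+O(1/D)$,*
$$T_c=\frac{16}\pi\,e^{-\pi D/4},\qquad s(0)=2e^{-[\psi(1+m/2)-\psi(1)]/2}\,e^{-\pi D/4}.$$

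The fitted difference therefore has the correct rank for $T_c\le T\le2$, and full rank for $T<T_c$.

### 3.4 Theorem about the sample estimator

Although $s(0)$ is exponentially small, the instability affects the estimator well before sampling error falls to that scale. Let $(\hat A_1,\hat A_2)$ minimize $R_n$. Let $\hat s=(\hat s_1\ge\dots\ge\hat s_m)$ be the singular values of $(\hat A_1-\hat A_2)/2$ other than the largest. Their true values are zero.

**Theorem 3.5.** *Under Assumption 2, let $n,D\to\infty$ with $2\log n/(\pi D)\to\gamma\in[0,\infty]$. Let $Z$ be a $(p-1)\times(q-1)$ matrix of independent standard normal variables.*

*(a) If $\gamma<1$, then $\sqrt n\,\hat s$ converges in law to the vector of singular values of $Z/(1-\gamma)$.*

*(b) If $\gamma>1$, then $\hat s_i/s(0)\to1$ in probability for every $i$.*

With known labels, least squares gives the limit in (a) without the factor $1/(1-\gamma)$. The rank statistic $n\sum_i\hat s_i^2$ is then asymptotically $\chi^2_{(p-1)(q-1)}$, as in Anderson (1951). After K-means, this limit is multiplied by $(1-\gamma)^{-2}$ if $\gamma<1$, and the statistic diverges if $\gamma>1$. This happens even though the misclassification probability tends to zero.

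## 4 Worked Examples

These examples evaluate the formulas above. We report no simulations.

For two balanced components with $r=2$, Theorem 3.3 gives bias of order $D^{-3}$ and a misclassification rate asymptotic to $1/\operatorname{pdet}(B_1-B_2)$.

For two balanced components with $r=1$, it gives $a(0)-b\sim2/(3\pi b^2)$. This agrees with the scalar fixed point $\mathbb E|X_1(bX_1+\epsilon_1)|=\frac2\pi(1+b\arctan b)$. If also $q=2$, then $s(0)\sim(4/e)\eta$ and $T_c/s(0)\to4e/\pi$.

For scale, $n=500$ and $D=20$ give $2\log n/(\pi D)\approx0.198$. At that value of $\gamma$, the limiting inflation of the rank statistic is about $1.55$.

## 5 Discussion

With vector responses, separation alone does not make the K-means target unique. The rank of the differences governs uniqueness, bias and classification error. In the balanced rank-one model, stopping the cooling in $[T_c,2]$ preserves a unique population target of the correct rank.

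We do not decide uniqueness for $K\ge3$ when $r=1$ and Corollary 3.2 does not apply. Theorems 3.3–3.5 keep the dimensions fixed and need large $D$, and the case $\gamma=1$ remains open. Our results concern the minimizers that the sampler seeks, not its mixing time.

## A Proofs of the Population Theorems

Outside Section A.2, the constants $c,C>0$ do not depend on $D$, $T$ or $n$, and $o(\cdot)$ terms are uniform as $D\to\infty$.

### A.1 Two lemmas

The first lemma extends Lemma 3.1 of Anonymous (2026), using a small-ball argument in the style of Mendelson (2015).

**Lemma A.1.** *In model (1), $F_T$ attains its minimum. Under Assumption 1 there is a constant $L\ge1$ such that, for large $D$ and $T\in[0,2]$, every minimizer lies after relabeling in*
$$\mathcal N=\{\theta:\max_k\|A_k-B_k\|\le L\}.$$
*The same holds for minimizers of $R_n$ with probability tending to one as $n\to\infty$, uniformly in large $D$.*

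*Proof.* Take a minimizing sequence. Along a subsequence, each $A_k$ either converges, or diverges with $A_k/\|A_k\|$ convergent. In the second case $\ell_k\to\infty$ almost surely. The integrand of $F_T$ is nonnegative and increasing in each $\ell_k$. By Fatou's lemma, taking limits and replacing the divergent matrices by zero gives a minimizer.

A minimizer satisfies $R(\theta)\le F_T(\theta_0)\le q+2\log K$. Therefore
$$\mathbb E\min_k\|X(A_k-B_U)\|^2\le2R(\theta)+2q\le C.$$
For $H\ne0$ we have $\mathbb P(\|XH\|\le\alpha\|H\|_{\rm op})\le\alpha$. Take $\alpha=\min_kp_k/(4K)$ and $d_j=\min_k\|A_k-B_j\|_{\rm op}$. The integrand above is at least $\alpha^2d_j^2$ with probability at least $p_j-K\alpha\ge3p_j/4$. So $d_j\le C$ for all $j$, and for large $D$ the resulting matching is a bijection.

The sets $\{x:\|xH\|\le\alpha\|H\|_{\rm op}\}$ form a VC class. By the uniform law of large numbers, the same argument applies to the empirical law of $(U,X,\epsilon)$, which does not involve $D$. ∎

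Define
$$\Psi_k(\theta)=\mathbb E\big[\mathbf 1\{U_\theta=k\}X^\top(Y-XA_k)\big],$$
and let $\Psi_{n,k}$ be its sample version. A global minimizer also minimizes the quadratic obtained by freezing its labels. So $\Psi=0$ at minimizers of $R$, and $\Psi_n=0$ at minimizers of $R_n$. On $\mathcal N$, ties have probability zero and $\nabla R=-2\Psi$.

Put $W=1+\|X\|+\|\epsilon\|$. For $\theta\in\mathcal N$,
$$U_\theta=k\quad\Longrightarrow\quad\|Y-XA_k\|\le\|Y-XA_U\|\le CW.\tag{2}$$
Hence $U_\theta=U$ for all $\theta\in\mathcal N$ outside the event $\Omega=\{\min_{j\ne k}\|X\beta_{kj}\|\le CW/D\}$, and $\mathbb P(\Omega)\to0$.

**Lemma A.2.** *Let $\omega(t)=t$ if $r\ge2$, and $\omega(t)=t\log(1/t)$ if $r=1$. For $\theta,\theta'\in\mathcal N$ and $h=\|\theta-\theta'\|$,*
$$\mathbb E\big[W^2\mathbf 1\{U_\theta\ne U_{\theta'}\}\big]\le C\omega(h/D),\tag{3}$$
$$\Psi_k(\theta)-\Psi_k(\theta')=-p_k(A_k-A_k')+o(h)+O(\omega(h/D)).\tag{4}$$

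*Proof.* Suppose $U_\theta=j$ and $U_{\theta'}=k\ne j$. By (2), both $\ell_j$ and $\ell_k$ change by at most $ChW^2$ between $\theta$ and $\theta'$. So $0\le\ell_k(\theta)-\ell_j(\theta)\le ChW^2$. Given $(U,X)$, this difference is affine in $\epsilon$, with gradient of norm $2\|X(A_j-A_k)\|$.

On the shell $i\le W<i+1$, the density of $(X,\epsilon)$ is at most $Ce^{-ci^2}$. For each value of $U$, the part of the event in this shell has Lebesgue measure at most
$$Ci^C\int_{\|x\|\le i}\min\Big(1,\frac h{\|x(A_j-A_k)\|}\Big)dx\le Ci^{C'}\omega(h/D).$$
The last step uses that $A_j-A_k$ has at least $\min(r,2)$ singular values exceeding $cD$. Summing over $i,j,k$ proves (3).

The left side of (4) equals
$$-\mathbb E\big[\mathbf 1\{U_\theta=k\}X^\top X\big](A_k-A_k')+\mathbb E\big[(\mathbf 1\{U_\theta=k\}-\mathbf 1\{U_{\theta'}=k\})X^\top(Y-XA_k')\big].$$
The first expectation is $p_kI+o(1)$ because $\mathbb P(\Omega)\to0$. The second is bounded using (2) and (3). ∎

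### A.2 Proofs of Theorem 3.1 and Corollary 3.2

*Proof of Theorem 3.1.* Suppose the columns of $A_j-A_k$, with $j\ne k$, are multiples of a unit vector $u^\top$. Let $J$ be the set of indices $l$ for which $A_l-A_j=u^\top v_l$ for some $v_l$. Then $|J|\ge2$.

Relabel so that $1\in J$ and $v_1$ is a vertex of the convex hull of the $v_l$. Replacing $Y$ by $Y-XA_1$ preserves the hypotheses. So we may assume that $A_l=u^\top v_l$ for $l\in J$, with $v_1=0$.

Write $x=su+x'$ with $x'\perp u$. For $s>0$,
$$\ell_1-\min_{l\in J\setminus\{1\}}\ell_l=s\,g(y,s),\qquad g(y,s)=\max_{l\in J\setminus\{1\}}\big(2\langle y,v_l\rangle-s\|v_l\|^2\big).$$

There are linearly independent $y_-,y_+$ such that $g\le0$ near $(y_-,0)$ and $g\ge0$ near $(y_+,0)$. This is trivial if all $v_l$ vanish. Otherwise, the vertex property gives a $y_-$ with $\langle y_-,v_l\rangle<0$ for every nonzero $v_l$, and we take $y_+$ with $\langle y_+,v_l\rangle>0$ for some $l$. These conditions are open and $q\ge2$, so the vectors can be chosen independent.

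Choose $e$ with $\langle y_\pm,e\rangle=2$. Let $\mathcal C$ be a thin cylinder with axis $[y_-,y_+]$ on which $\langle y,e\rangle\ge1$. If $s_0$ is small and $0<s\le s_0$, every full segment of $\mathcal C$ parallel to the axis contains a zero of $g(\cdot,s)$. Since $g$ is Lipschitz,
$$\operatorname{Leb}\{y\in\mathcal C:|g(y,s)|\le\delta\}\ge c\delta\qquad(0<\delta\le1).$$

For $l\notin J$, the map $x'\mapsto x'A_l$ is nonzero on $u^\perp$. Go far out along a ray in $u^\perp$ that avoids the kernels of these maps. This gives a ball $O\subset u^\perp$ and a vector $z\in u^\perp$ such that, for $x'\in O$, $0<s\le s_0$ and $y\in\mathcal C$:

- $\langle x,z\rangle\ge1$;
- every loss indexed outside $J$ exceeds every loss indexed in $J$.

Put $\Delta=\ell_1-\min_{l\ne1}\ell_l$ and $V=2\langle X,z\rangle\langle Y,e\rangle$. The lower bound on the density gives, for $0<t<s_0$,
$$\mathbb P(|\Delta|\le t,\ V\ge2)\ge c\int_t^{s_0}\frac ts\,ds=ct\log(s_0/t).$$

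Let $\theta_t$ be obtained by setting $A_1=tz^\top e$. This changes $\ell_1$ to $\ell_1-tV+t^2\langle X,z\rangle^2\|e\|^2$. We also have the identity
$$\min(\Delta+tV,0)+\min(\Delta-tV,0)-2\min(\Delta,0)=-(t|V|-|\Delta|)_+ .$$
Therefore
$$R(\theta_t)+R(\theta_{-t})-2R(\theta)\le Ct^2-ct^2\log(s_0/t).$$
This is negative for small $t$, so $\theta$ is not a local minimizer. ∎

*Proof of Corollary 3.2.* Subtracting $XB_1$ from $Y$, assume $B_1=0$. Suppose all rows of the $B_k$ are multiples of $v\neq0$. For a unit vector $e\perp v$, let $S=I-2e^\top e$. Then $(X,YS)$ has the same law as $(X,Y)$. So if $(A_k)$ is a global minimizer, so is $(A_kS)$.

Uniqueness would give $A_kS=A_{\pi(k)}$ for a permutation $\pi$. Since $A_kS-A_k$ has rank at most one, Theorem 3.1 forces $\pi(k)=k$. Thus $A_ke^\top=0$ for every $k$ and every $e\perp v$. All fitted differences then have rank at most one, contradicting Theorem 3.1. For columns, use $(XS,Y)$ and $(SA_k)$ in the same way. ∎

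### A.3 Proof of Theorem 3.3

*Uniqueness.* If $r\ge2$, applying (4) to two minimizers in $\mathcal N$ gives $h=o(h)$. Hence $h=0$ for large $D$.

*Bias.* For either form of $\omega$, we have $\omega(h/D)\le o(h)+e^{-\sqrt D}$, as one sees by splitting at $h=e^{-\sqrt D}$. So (4) gives
$$p_k(A_k^*-B_k)=\Psi_k(\theta_0)+o(\|\theta^*-\theta_0\|)+O(e^{-\sqrt D}).\tag{5}$$

At $\theta_0$, almost surely $\mathbf 1\{U_{\theta_0}=k\}=\prod_{j\ne k}(1-\mathbf 1\{\ell_j<\ell_k\})$. On $\{U=l\}$, expand all factors except the one with $j=l$, if it is present. This writes $\Psi_k(\theta_0)$ as a sum of terms indexed by $l$ and by the set $S\supseteq\{k,l\}$ of indices involved. The term with $S=\{k\}$ is $p_k\mathbb E[X^\top\epsilon]=0$.

In any other term, the indicator forces $\ell_j\le\ell_l=\|\epsilon\|^2$ for all $j\in S$. Hence $D\|X\beta_{jl}\|\le2\|\epsilon\|$ for these $j$. Let $V_S$ be the span of the columns of these $\beta_{jl}$, and let $r_S=\dim V_S\ge r$.

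The indicator and the residual depend on $X$ only through its projection $X_S$ on $V_S$. The rest of $X$ is independent and centered. The term therefore equals $\mathbb E[X_S^\top\chi(DX_S)]$, where $\chi$ does not depend on $D$ and $\|\chi(x)\|\le Ce^{-c\|x\|^2}$. By scaling and dominated convergence, it equals
$$D^{-r_S-1}\Big[(2\pi)^{-r_S/2}\int_{V_S}x^\top\chi(x)\,dx+o(1)\Big].\tag{6}$$
With (5), this proves $\|\theta^*-\theta_0\|=O(D^{-r-1})$.

Under the condition in (c), only the sets $S=\{j,k\}$ with $j\sim k$ contribute at this order. Put $z=x\beta_{kj}$ and $t=\|z\|/2$. The terms $l=k$ and $l=j$ add up to
$$\chi(x)=\frac z{\|z\|}\Big[p_k\phi(t)+p_j\big(\phi(t)-2t\Phi(-t)\big)\Big].$$
Substitute $x=z\beta_{kj}^+$, so that $dx=dz/\operatorname{pdet}\beta_{kj}$. If $\mathrm{vol}_r$ is the volume of the unit $r$-ball, then
$$\int_0^\infty t^{r+1}\Phi(-t)\,dt=\frac{r+1}{r+2}\int_0^\infty t^r\phi(t)\,dt,\qquad \frac{2^{r+1}\mathrm{vol}_r}{(2\pi)^{r/2}}\int_0^\infty t^r\phi(t)\,dt=c_r .$$
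In polar coordinates, the bracket in (6) thus tends to
$$c_r\Big(p_k-\frac{r\,p_j}{r+2}\Big)\frac{(\beta_{kj}^+)^\top}{\operatorname{pdet}\beta_{kj}}.$$
Inserting this in (5) gives the bias formula.

*Classification.* By (3), replacing $\theta^*$ by $\theta_0$ changes the error probability by $o(D^{-r})$. Given $U=k$, the error at $\theta_0$ is the union of the events $\{\ell_j<\ell_k\}$. If $r'=\operatorname{rank}\beta_{kj}$, the same scaling shows that this event has probability
$$\mathbb E\,\Phi(-D\|X\beta_{kj}\|/2)\sim\frac{c_{r'}}{2\operatorname{pdet}\beta_{kj}}D^{-r'}.$$
This completes (b). The events for $i$ and $j$ occur together with probability $O(D^{-r_S})$, where $S=\{i,j,k\}$. Under the condition in (c), this is $o(D^{-r})$, so Bonferroni's inequalities finish the proof. ∎

### A.4 Proof of Theorem 3.4

Write $A_1=M+A$ and $A_2=M-A$. Let $h_T(z)=\frac T2\log\cosh(2z/T)$ and $h_0(z)=|z|$. Expanding the squares gives
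$$F_T=b^2+q+\|M\|^2+\|A\|^2-G(A,B-M)-G(A,B+M),\tag{7}$$
where $G(A,N)=\mathbb E\,h_T(\langle XN+\epsilon,XA\rangle)$.

Let $\Lambda$ be an independent logistic variable with distribution function $(1+\tanh2t)/2$. Its characteristic function is $w$. Comparing derivatives, and then using $|z|=\frac2\pi\int_0^\infty(1-\cos\lambda z)\lambda^{-2}d\lambda$, we get
$$h_T(z)=\mathbb E|z-T\Lambda|-T\,\mathbb E|\Lambda|=\frac2\pi\int_0^\infty(1-\cos\lambda z)\,w(T\lambda)\frac{d\lambda}{\lambda^2}.\tag{8}$$

**Lemma A.3.** *Uniformly for $T\in[0,2]$, and for $A,N$ within a fixed distance of $B$:*

*(i) $\nabla_N^2G=o(1)$, and $\nabla_NG=HA$ with $H=I+o(1)$. In orthonormal bases that make $A$ and $N$ diagonal, $H$ is diagonal.*

*(ii) At $T=0$, the derivative of $\nabla_AG$ with respect to $N$ is the identity map plus $o(1)$.*

*Proof.* Put $\tau=\|XA\|$, $e=XA/\tau$ and $\nu=\langle XN,e\rangle-T\Lambda/\tau$. Integrating over $\epsilon$ and using (8) gives
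$$H=\mathbb E[(2\Phi(\nu)-1)X^\top X],\qquad\nabla_N^2G[\Delta,\Delta]=2\,\mathbb E[\tau\phi(\nu)\langle X\Delta,e\rangle^2].$$
When $\tau\ge1$, we have $|\nu-\tau|\le C\|X\|+2|\Lambda|$. So in all cases $\tau\phi(\nu)\le1+C\|X\|+2|\Lambda|$. Since $\tau\to\infty$ in probability, $\tau\phi(\nu)\to0$ and $\Phi(\nu)\to1$ in probability. Dominated convergence gives the estimates in (i). If $A$ and $N$ are diagonal, $\nu$ is even in each coordinate of $X$, so $H$ is diagonal.

At $T=0$, we have $\nabla_AG=\mathbb E[X^\top((2\Phi(\nu)-1)XN+2\phi(\nu)e)]$. Its derivative in $N$ in the direction $\Delta$ is
$$H\Delta+2\,\mathbb E[\phi(\nu)\langle X\Delta,e\rangle X^\top(XN-\nu e)].$$
The vector $XN-\nu e$ is the part of $X(N-A)$ orthogonal to $e$, so its norm is at most $C\|X\|$. This proves (ii). ∎

**Step 1: Reduction to singular values.** Take a minimizer in $\mathcal N$. By (7) and Lemma A.3, $F_T(M,A)\ge F_T(0,A)+(1-o(1))\|M\|^2$. So $M=0$.

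Let $a,s_1,\dots,s_m$ be the singular values of $A$, with $a$ the largest. Then $|a-b|\le L$ and $s_i\le L$. Work in singular bases of $A$. Put $B_A=\operatorname{diag}(b,0,\dots,0)$ and $\Delta=B-B_A$, so that $\|\Delta\|\le C$.

In these bases $B=b\,u^\top v$ for unit vectors $u=(u_1,u')$ and $v=(v_1,v')$. We have $\|\Delta\|^2=2b^2(1-u_1v_1)$ and $\|u'\|\|v'\|\le1-u_1v_1$. Let $\Delta'$ be $\Delta$ without its first row and column. Then
$$\Delta_{11}=-\frac{\|\Delta\|^2}{2b},\qquad\|\Delta'\|\le\frac{\|\Delta\|^2}{2b}.\tag{9}$$
Expand $G(A,\cdot)$ at $B_A$, where $HA$ is diagonal. Lemma A.3 and (9) give
$$G(A,B)-G(A,B_A)=\langle HA,\Delta\rangle+o(\|\Delta\|^2)=-\big(\tfrac12+o(1)\big)\|\Delta\|^2 .$$
By rotational invariance, $G(A,B_A)=G(\tilde A,B)$ for some $\tilde A$ with $\|\tilde A\|=\|A\|$. Minimality therefore forces $\Delta=0$. In the original coordinates, $A$ is block diagonal with upper-left entry $a$.

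**Step 2: An exact formula.** Let $\xi=X_1(bX_1+\epsilon_1)$ and $t_i=s_i^2$. For block-diagonal $A$, the variable $\langle XB+\epsilon,XA\rangle$ has the law of $a\xi+\sum_is_iX_{i+1}\epsilon_{i+1}$. Define
$$\rho(x)=\mathbb E\cos(x\xi)=\operatorname{Re}\,(1+x^2-2\mathrm ibx)^{-1/2},\qquad\Pi_t(\lambda)=\prod_{i=1}^m(1+\lambda^2t_i)^{-1/2}.$$
For $x>0$ the inverse square root has argument in $(0,\pi/4)$. Hence
$$0<\rho(x)\le1/x\quad(x>0),\qquad\rho(x)\ge c/x\quad(x\ge b/2).\tag{10}$$
By (7) and (8), $F_T=b^2+q+f(a,t)$, where
$$f(a,t)=a^2+\sum_it_i-\frac4\pi\int_0^\infty\big[1-\rho(a\lambda)\Pi_t(\lambda)\big]w(T\lambda)\frac{d\lambda}{\lambda^2}.\tag{11}$$
Its derivatives are $\partial_{t_i}f=1-I_i$, with
$$I_i=\frac2\pi\int_0^\infty\rho(a\lambda)k_i(\lambda)\,d\lambda,\qquad k_i(\lambda)=\frac{w(T\lambda)\Pi_t(\lambda)}{1+\lambda^2t_i}.$$

Suppose $\delta=\max(T,s_1,\dots,s_m)\in(0,C]$. Then $k_i$ is the survival function of a positive random variable $\Xi$, and
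$$1-C\delta^2\lambda^2\le k_i(\lambda)\le C/(\delta\lambda).$$
So $\mathbb E\,\Xi^{-1}\le C\delta$ and $\mathbb E|\log(\delta\Xi)|\le C$. By Fubini's theorem, $\frac{\pi a}2I_i=\mathbb EP(\Xi)$, where
$$P(\lambda)=\int_0^{a\lambda}\rho(x)\,dx=\log\frac{\big|a\lambda-\mathrm ib+\sqrt{1+a^2\lambda^2-2\mathrm iab\lambda}\big|}{\sqrt{1+b^2}}.$$
For $\lambda\ge1$, this formula gives $|P(\lambda)-\log2\lambda|\le C/b+C/\lambda$. The bound also holds for $\lambda<1$, because $0\le P(\lambda)\le P(1)\le C$. Therefore
$$\frac{\pi a}2I_i=\mathbb E\log(2\Xi)+O(\delta+1/b)=\log(1/\delta)+O(1).\tag{12}$$

**Step 3: The minimizing singular values are unique.** Fix $\sum_it_i$. By the arithmetic–geometric mean inequality, $\Pi_t(\lambda)$ is uniquely minimized when the $t_i$ are equal. Since $\rho>0$, a minimizer has equal $t_i$. For the rest of this proof, $t=s^2$ denotes their common value and $I(a,t,T)$ the common value of the $I_i$. Thus $\partial_tf=m(1-I)$.

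We need three estimates for $|a-b|\le L$, $t\le1$ and $(t,T)\ne(0,0)$:
$$-\partial_tI\ge c/b,\qquad|\partial_aI|\le C/b\ \text{ wherever }I\le1,\qquad\partial_a^2f=2+O(1/b).\tag{13}$$
The first follows from (10) by restricting the integral to $\lambda\in[1,2]$. The second follows from $\partial_a(aI)=\frac2\pi\mathbb E[\Xi\rho(a\Xi)]\in[0,\frac2{\pi a}]$.

For the third, let $V=s\sum_iX_{i+1}\epsilon_{i+1}-T\Lambda$, which is independent of $\xi$ and has $\mathbb E|V|\le C$. By (8),
$$\partial_af=2a-2\,\mathbb E[\xi\operatorname{sign}(a\xi+V)].$$
The density $g$ of $\xi$ satisfies
$$|z|g(z)=\mathbb E\big[|z/X_1|\,\phi(z/X_1-bX_1)\big]\le1+b .$$
Hence $\partial_a\mathbb E[\xi\operatorname{sign}(a\xi+V)]=2a^{-3}\mathbb E[V^2g(-V/a)]=O(1/b)$, as claimed.

The signs of $\xi$ and $a\xi+V$ differ only if $|\xi|\le|V|/a$. Also, $\mathbb E\xi=b$ and $\xi\ge-\epsilon_1^2/(4b)$, so $\mathbb E|\xi|=b+O(1/b)$. Consequently
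$$\partial_af=2(a-b)+O(1/b).\tag{14}$$

For each $a$, the strictly convex function $f(a,\cdot)$ has a unique minimizer $t(a)$. It is zero if $I(a,0,T)\le1$, and otherwise solves $I=1$. By (12), $t(a)<1$ always, and $t(a)>0$ when $T=0$.

The function $t(a)$ is continuous. By (13), $|t'(a)|\le C$ wherever $t(a)>0$, so it is Lipschitz. Along its graph, $I\le1$ and hence $|\partial_t\partial_af|\le C/b$. Thus $a\mapsto\partial_af(a,t(a))$ is strictly increasing. By (14), it has exactly one zero, located at $b+O(1/b)$. This determines $(a,s)$. Every $Q$ gives the same value of $F_T$, which proves (a).

**Step 4: The critical temperature.** For $T>0$, let $a_0(T)$ be the unique zero of $\partial_af(\cdot,0)$ in $[b-L,b+L]$. Put $j(T)=I(a_0(T),0,T)$. By Step 3, $s(T)=0$ if and only if $j(T)\le1$. By (12), $j(0+)=\infty$ and $j(2)<1$.

At $t=0$ we have $\partial_af=2a-2\,\mathbb E[\xi\tanh(2a\xi/T)]$. Since $z^2\operatorname{sech}^2z$ is bounded, $T\partial_T\partial_af=O(1/b)$. So $Ta_0'(T)=O(1/b)$.

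Restricting the integral to $\lambda\in[2/T,4/T]$ and using (10) gives $-T\partial_TI\ge c/b$. At any solution of $j(T)=1$, it follows from (13) that
$$Tj'(T)\le-c/b+C/b^2<0 .$$
There is therefore exactly one solution $T_c$, which proves (b).

**Step 5: Asymptotics.** For $T\le T_c$, the gap equation $I(a(T),s(T)^2,T)=1$ holds. By (12), $\delta\asymp\eta$. Moreover,
$$\mathbb E\log\Xi=\mathcal L(s,T)=\mathcal L(s/\eta,T/\eta)+\pi b/2 .$$
Since $a(T)=b+O(1/b)$, (12) gives the equation in (c). The formulas for $T_c$ and $s(0)$ follow from the standard integrals
$$\mathcal L(0,y)=\log\frac8{\pi y},\qquad\mathcal L(x,0)=-\log x-\frac{\psi(1+m/2)-\psi(1)}2 .\qquad∎$$

## B Proof of Theorem 3.5

Throughout, $T=0$, and $t=(s_1^2,\dots,s_m^2)$ is again a vector. By Lemma A.1, we may assume that $\hat\theta\in\mathcal N$.

**Step 1: The empirical gradient.** For $\theta\in\mathcal N$ with $\|\theta-\theta_0\|\le h$, consider the entries of
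$$\mathbf 1\{U_\theta=k\}X^\top(Y-XA_k)-\mathbf 1\{U=k\}X^\top\epsilon$$
as functions of $(U,X,\epsilon)$. By (2), they have envelope $CW^2(h+\mathbf 1_\Omega)$. Their subgraphs are Boolean combinations of boundedly many polynomial inequalities of bounded degree. So they form a VC-subgraph class whose index is bounded independently of $D$.

For such a class, the expected supremum of the $\sqrt n$-scaled empirical process is at most a constant times the $L^2$ norm of the envelope. The constant depends only on the index (van der Vaart & Wellner, 1996, Theorems 2.6.7 and 2.14.1). Thus, uniformly over these $\theta$,
$$\Psi_{n,k}(\theta)=\Psi_k(\theta)+\frac1n\sum_{i:U_i=k}x_i^\top\epsilon_i+(h+o(1))\,O_P(n^{-1/2}).\tag{15}$$

Taking $h$ constant gives $\Psi(\hat\theta)=O_P(n^{-1/2})$. By (4) and (6), $\hat\theta-\theta_0\to0$ in probability. Applying (15) again, with $h\to0$ slowly, gives
$$\nabla_MR(\hat\theta)=O_P(n^{-1/2}),\qquad\tfrac12\nabla_AR(\hat\theta)=n^{-1/2}(Z_n+o_P(1)).\tag{16}$$
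Here $Z_n=n^{-1/2}\sum_i(-1)^{U_i+1}x_i^\top\epsilon_i$ converges in law to a standard Gaussian $p\times q$ matrix.

**Step 2: The equation for the singular values.** By (7) and Lemma A.3(i), $\nabla_MR=2M+o(\|M\|)$. Hence $\hat M=O_P(n^{-1/2})$.

Use singular bases of $A$, with $B_A$ and $\Delta$ as in (9). The matrix $\nabla_AG(A,B_A)$ is diagonal, since it is invariant under changing the signs of row $i$ and column $i$ together. By (7), (11) and Lemma A.3(ii),
$$\tfrac12\nabla_AR=\operatorname{diag}\big(\tfrac12\partial_af,\ s_1(1-I_1),\dots,s_m(1-I_m)\big)-\Delta+o(\|M\|+\|\Delta\|).\tag{17}$$
The product $s_i(1-I_i)$ is read as zero when $s_i=0$.

By (9), the off-diagonal entries in the first row and column of $\Delta$ have total norm $(1-o(1))\|\Delta\|$. Comparing these entries in (16) and (17) gives $\hat\Delta=O_P(n^{-1/2})$. Then (9) gives $\hat\Delta'=o_P(n^{-1/2})$.

Now compare the lower-right blocks. The leading singular directions of $\hat A$ converge to those of $B$, and singular values do not depend on the bases chosen for their complements. Hence, after sorting,
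$$\big(\sqrt n\,\hat s_i\,|1-I_i|\big)_{i\le m}\ \text{ converges in law to the singular values of }Z.\tag{18}$$
These limiting values are positive almost surely. In addition, (12) gives, for every $i$,
$$I_i=\frac{4+o(1)}{\pi D}\big(\log(1/\hat s_1)+O(1)\big).\tag{19}$$

**Step 3: The case $\gamma<1$.** By (19), $|1-I_1|\le C(1+|\log\hat s_1|)$. So (18) implies $\hat s_1\ge n^{-1/2}(\log n)^{-2}$ with probability tending to one.

Then (19) gives $I_1\le\gamma+o_P(1)$, and (18) gives $\hat s_1=O_P(n^{-1/2})$. Using both bounds on $\hat s_1$ in (19), we find $I_i\to\gamma$ in probability for every $i$. Part (a) now follows from (18).

**Step 4: The case $\gamma>1$.** Here we use global minimality. Let $t_*=s_*^2$ solve $I(\hat a,t_*,0)=1$. Since $\hat a-b\to0$ in probability, (12) shows that $s_*/s(0)\to1$ in probability.

The function $\Pi_t$ is log-convex in $t$, and
$$\nabla_t^2\Pi_t\succeq\Pi_t\operatorname{diag}\Big(\frac{\lambda^4}{2(1+\lambda^2t_i)^2}\Big).$$
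So $f(\hat a,\cdot)$ is convex, with its minimum at $t_*\mathbf 1$. Restricting the integral for its Hessian to $\lambda\in[1/s_*,2/s_*]$ and using (10), we get $\nabla_t^2f\succeq c/(bt_*)$ on the ball $\|t-t_*\mathbf 1\|\le t_*$. By convexity,
$$f(\hat a,t)-f(\hat a,t_*\mathbf 1)\ge\frac cb\min\Big(\frac{\|t-t_*\mathbf 1\|^2}{t_*},\ \|t-t_*\mathbf 1\|\Big)\ge\frac{c'}b\|s-s_*\mathbf 1\|^2.\tag{20}$$
The last step uses $|t_i-t_*|\ge|s_i-s_*|\max(s_*,|s_i-s_*|)$.

Move $s$ linearly from $\hat s$ to $s_*\mathbf 1$, keeping $\hat M$, $\hat a$ and the singular bases fixed. The matrix $\hat\Delta$ does not change, and the path lies in $\mathcal N$ with probability tending to one. Along the path, $R_n$ is piecewise quadratic, with derivative given almost everywhere by $-2\Psi_n$.

By (15) and (17), $R_n-f$ is Lipschitz in $s$ along this path, with constant $O_P(n^{-1/2})$. Since $\hat\theta$ minimizes $R_n$, (20) yields
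$$\frac{c'}b\|\hat s-s_*\mathbf 1\|^2\le O_P(n^{-1/2})\,\|\hat s-s_*\mathbf 1\|.$$
Thus $\|\hat s-s_*\mathbf 1\|=O_P(D/\sqrt n)$. Because $\gamma>1$, this is $o_P(e^{-\pi D/4})$, which proves (b). ∎
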